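\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmax}{\hat\beta_{\max}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\allowdisplaybreaks

\begin{document}
\title[Maximal Threshold Estimator]{Sharp Conditions for Consistency and Efficiency of the Maximal Threshold Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The maximal estimator of Das, Goswami and Rajani is the largest solution of an equation which ties the volatility to the threshold used for removing jumps. They obtained its consistency in a jump diffusion model, for one rapidly vanishing choice of the nominal false positive probability $\hat p$. We prove consistency for stochastic volatility and arbitrary semimartingale jumps whenever $\ln(\hat p(1-\hat p))=o(N)$, where $N$ is the sample size, and show that this condition cannot be weakened. We then find the leading term of the bias, for a single threshold and for local ones. It yields necessary and sufficient conditions for the efficient central limit theorem. Under regime switching and with $\hat p$ fixed, the estimator is efficient exactly when the largest spot variance is less than twice the average one. Local thresholds remove this restriction. We also characterize the L\'evy measures which permit efficiency. Finite variation is neither necessary nor sufficient.
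\end{abstract}
\maketitle

\noindent{\bf Key words:} Threshold method, Integrated volatility, Regime switching, Stable convergence\\
{\bf AMSC:} 62M09, 62G20, 60F05, 60J76

\section{Introduction}
Two of the most common amendments to the asset price model of Black and Scholes \cite{BS} are the addition of jumps, due to Merton \cite{Mer}, and the use of a random volatility, for instance one that switches between regimes in the spirit of Hamilton \cite{Ham}. Each amendment makes the other harder to infer, because a large return may come from a jump or from a period of high volatility.

The threshold method estimates the volatility after discarding the large returns. Its limit theory for nonrandom thresholds is due to Mancini \cite{Man} and Jacod \cite{Jac}. Figueroa-L\'opez and Nisen \cite{FN} gave conditions on such thresholds which are also necessary for L\'evy processes of finite activity. A useful threshold, however, must be proportional to the unknown volatility. It has been obtained from spot estimates in \cite{LM}, by iteration in \cite{FM,FLN}, and from order statistics in \cite{IY}.

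Das, Goswami and Rajani \cite{DGR} determine the volatility and the threshold from a single equation. For $N$ returns with time step $\Delta$ their threshold is $z\sqrt\Delta\,\bmax$, where $z$ is the normal quantile corresponding to an overall false positive probability $\hat p$, and $\bmax$ is the largest volatility that reproduces itself after truncation. Their main theorem asserts the consistency of $\bmax$ for constant volatility, compound Poisson jumps and $\hat p=\min(1,\alpha\Delta^{\ln(1/\Delta)})$. This choice gives $z^2\sim2(\ln N)^2$. Their empirical study concerns regime switching and keeps $\hat p$ fixed, which gives $z^2\sim2\ln N$.

The strongest results known to us for such estimators are those of Boniece, Figueroa-L\'opez and Han \cite{BFH}. They study a fixed point iteration on log returns, which reaches the largest solution when started from the realized variance. They allow c\`adl\`ag volatility and a L\'evy driver with power law small jumps. Under $z^2\gg\ln N$, and upper bounds on $z$ depending on the jump index, they prove consistency and, for an index below one, an efficient central limit theorem \cite[Theorem 3.2]{BFH}. For thresholds computed on local windows of polynomial length they require $\liminf z^2/\ln N>2$ \cite[Theorem 3.5]{BFH}. Neither theorem covers a fixed $\hat p$. They also show by an example, with the true volatility in the threshold, that a single threshold with $z^2\asymp\ln N$ can be inefficient \cite[Proposition 3.1]{BFH}.

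In this paper we replace these sufficient conditions by sharp ones. First, $\bmax$ is consistent as soon as $1\ll z^2\ll N$, with no condition on the jumps and no regularity of the volatility. Both bounds are necessary already in Merton's model (Theorem \ref{cons}). Second, we compute the bias under stochastic volatility with leverage (Theorem \ref{bias}). For constant volatility and a nonrandom threshold, the corresponding term appears in \cite{FM}. The new difficulty is that the threshold anticipates the future and enters the bias through an exponent.

The bias formula locates the boundary of efficiency. If $\rho$ is the ratio of the largest spot variance to the average one, the boundary for $\bmax$ is $z^2\sim\rho\ln N$ (Theorem \ref{global}). For local thresholds, on windows which may be as short as a power of $\ln N$, the constant $2$ of \cite{BFH} can be lowered to $1$. Under mild path regularity the exact condition is $z^2-\ln N-\ln\ln N\to\infty$ (Theorem \ref{local}). Finally, our condition on the small jumps is necessary in the L\'evy case (Theorem \ref{jumps}).

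The rest of the paper has four sections. Section \ref{s2} defines the estimators and settles their consistency. The bias is derived in Section \ref{s3} and applied to efficiency in Section \ref{s4}. Section \ref{s5} discusses the scope of the results.

\section{Maximal threshold and its consistency}\label{s2}
\subsection{Model hypothesis}
Fix $T>0$ and a filtered probability space satisfying the usual conditions, with a Brownian motion $W$. The asset price is $S=e^Y$, and we assume the following.
\begin{itemize}
\item[(A1)] $Y$ is a semimartingale with continuous martingale part $\int\sigma\,dW$, where $\sigma\ge0$ is progressively measurable and $\beta^2:=\frac1T\int_0^T\sigma_t^2dt<\infty$.
\end{itemize}
Let $\Delta=T/N$ and $t_i=i\Delta$, and call $(t_{i-1},t_i]$ the $i$-th cell. Put
\[
y_i=Y_{t_i}-Y_{t_{i-1}},\qquad r(i)=e^{y_i}-1,\qquad x_i=r(i)-\bar r,\qquad g_i=\int_{t_{i-1}}^{t_i}\sigma_t\,dW_t,
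\]
where $\bar r$ is the average of the simple returns $r(i)$. For a nonrandom $\hat p=\hat p_N\in(0,1)$ let, as in \cite{DGR},
\[
z=\Phi^{-1}\Big(\frac{1+(1-\hat p)^{1/N}}2\Big),\qquad\gamma=z\sqrt\Delta,
\]
where $\Phi$ is the cdf of a standard normal variable $Z$. Every positive sequence $z$ arises in this way. Limits are taken as $N\to\infty$, in probability unless stated otherwise, and ``w.h.p.'' means with probability tending to one.

\subsection{Maximal estimators}
For an interval of integers $B\subset\{1,\dots,N\}$ write
\[
\|a\|_B^2=\frac1{|B|\Delta}\sum_{i\in B}a_i^2,\qquad f_B(b)=\big\|x\one\{|x|\le\gamma b\}\big\|_B\quad(b\ge0).
\]
Operations on vectors are coordinatewise. The subscript is omitted when $B=\{1,\dots,N\}$.

\begin{Lemma}\label{det}
(i) The equation $f_B(b)=b$ has a largest solution $\hat\beta_B$, and $\hat\beta_B\le\|x\|_B$. If $f_B(b)\ge b$, then $\hat\beta_B\ge f_B(b)$.

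(ii) For every $u\ge0$,
\[
\big\|g\one\{|g|\le u/2\}\big\|_B-\big\||x-g|\wedge u\big\|_B\le\big\|x\one\{|x|\le u\}\big\|_B\le\|g\|_B+\big\||x-g|\wedge u\big\|_B .
\]
\end{Lemma}
\begin{proof}
Part (i) is the Knaster--Tarski argument. The function $f_B$ is nondecreasing and bounded by $\|x\|_B$. Hence $b^*=\sup\{b:f_B(b)\ge b\}$ satisfies $f_B(b^*)\ge b^*$. Then $f_B(f_B(b^*))\ge f_B(b^*)$, so $f_B(b^*)=b^*$, and the claims follow. Part (ii) follows from Minkowski's inequality and the coordinatewise bounds
\[
|g|\one\{|g|\le u/2\}-|x-g|\wedge u\le|x|\one\{|x|\le u\}\le|g|+|x-g|\wedge u .
\]
For the first bound, note that its left side can be positive only if $|g|\le u/2$ and $|x-g|\le u/2$.
\end{proof}

\begin{Definition}
A system of windows of length $k=k_N\le N$ consists of nonrandom integer intervals $B_i\subset\{1,\dots,N\}$ with $i\in B_i$ and $k\le|B_i|\le2k$, whose endpoints are nondecreasing in $i$. The associated maximal estimator of $\beta^2$ is
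\[
\hat V=\frac1T\sum_{i=1}^Nx_i^2\,\one\{|x_i|\le\gamma\hat\beta_{B_i}\}.
\]
\end{Definition}
For $k=N$ we get $\hat V=\bmax^2$, the estimator of \cite{DGR}. Sliding windows give the analogue of the local estimator of \cite{BFH}, and disjoint blocks are also allowed. The proofs below only simplify if $x_i$ is replaced by the log return $y_i$.

\subsection{Consistency}
\begin{Lemma}\label{lln}
Under (A1) the following hold.
\begin{itemize}
\item[(i)] $\|g\|\to\beta$, $\bar r=O_P(\Delta)$ and $\|x\|=O_P(1)$.
\item[(ii)] $\||x-g|\wedge u_N\|\to0$ for all nonnegative random variables $u_N\to0$.
\item[(iii)] For $a>0$, $\||g|\wedge a\sqrt\Delta\|^2\to\frac1T\int_0^T\chi_a(\sigma_t)dt$, where $\chi_a(s)=E(s^2Z^2\wedge a^2)$.
\item[(iv)] $\|x\one\{|x|\le u_N\}\|\to\beta$ if $u_N\to0$ and $u_N/\sqrt\Delta\to\infty$.
\end{itemize}
\end{Lemma}
\begin{proof}
Sums of squared increments of a semimartingale converge to its quadratic variation, and the paths of $Y$ are bounded. Since $N\bar r=Y_T-Y_0+\sum(e^{y_i}-1-y_i)$, we get (i).

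For (ii), fix $a\in(0,1)$. The finitely many cells containing a jump of $Y$ of modulus above $a$ contribute $O_P(u_N^2)$ to the squared norm. On the other cells, $|e^{y_i}-1-y_i|\le Ca|y_i|$ for large $N$. On these cells $y_i-g_i$ is the increment of a semimartingale whose quadratic variation is the sum of the squared jumps of $Y$ of modulus at most $a$. Use (i) and let $a\downarrow0$.

If $\sigma$ is an adapted step process on a fixed partition, (iii) is the law of large numbers. Replacing $\sigma$ by $\sigma'$ changes the square root of either side by at most $(\frac1T\int(\sigma-\sigma')^2dt)^{1/2}+o_P(1)$. The general case follows by approximation.

Finally, $g^2\one\{|g|>2a\sqrt\Delta\}\le\frac43(g^2-g^2\wedge a^2\Delta)$. Letting $a\to\infty$ in (iii) gives $\|g\one\{|g|>u_N/2\}\|\to0$. Now (iv) follows from (i), (ii) and Lemma \ref{det}(ii).
\end{proof}

\begin{Theorem}\label{cons}
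Assume (A1).
\begin{itemize}
\item[(i)] If $z\to\infty$ and $z^2/k\to0$, then $\hat V\to\beta^2$. In particular $\bmax\to\beta$ whenever
\begin{equation}\label{pcond}
N^{-1}\ln\big(\hat p(1-\hat p)\big)\to0 .
\end{equation}
\item[(ii)] Suppose that for every $a>0$, with positive probability, $0<|S_t/S_{t-}-1|<a\beta$ for some $t\le T$. Then $\bmax\to\beta$ only if \eqref{pcond} holds.
\end{itemize}
\end{Theorem}
\begin{proof}
Let $\pi_N=P(|Z|>z)=1-(1-\hat p)^{1/N}$. Then $z\to\infty$ if and only if $\ln(1-\hat p)=o(N)$. In that case $z^2\sim-2\ln\pi_N$, and $\hat p/N\le\pi_N\le\hat p$. So \eqref{pcond} says exactly that $z\to\infty$ and $\gamma\to0$.

(i) Every threshold satisfies $\gamma\hat\beta_{B_i}\le z\sqrt{T/k}\,\|x\|\to0$. Lemmas \ref{det}(ii) and \ref{lln}(ii) give $\hat V\le\beta^2+o_P(1)$. For the lower bound fix $\eps>0$. If $\hat\beta_{B_i}<\eps$, then $f_{B_i}(\eps)<\eps$ by Lemma \ref{det}(i). Among these windows choose a minimal subfamily with the same union. It covers each index at most twice, so
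\[
\sum_{i:\,\hat\beta_{B_i}<\eps}x_i^2\one\{|x_i|\le\gamma\eps\}\le2T\eps^2 .
\]
Thus $\hat V\ge f(\eps)^2-2\eps^2$, and $f(\eps)\to\beta$ by Lemma \ref{lln}(iv).

(ii) Assume $\bmax\to\beta$, and suppose $z\le z_0$ along a subsequence. Choose $b$ with $P(0<\beta<b)>0$ and put $a=z_0b$. On this event, w.h.p.,
\[
\bmax=f(\bmax)\le\big\||x|\wedge a\sqrt\Delta\big\|\le\big\||g|\wedge a\sqrt\Delta\big\|+o_P(1).
\]
By Lemma \ref{lln}(iii) the right side has a limit smaller than $\beta$, a contradiction.

Next suppose $\gamma\ge a>0$ along a subsequence. Work on the event where $S$ has a relative jump $\zeta$ with $0<|\zeta|<a\beta$. The return of its cell tends to $\zeta$, and so it is retained w.h.p. Hence
\[
\bmax^2\ge\big\|x\one\{|x|\le\Delta^{1/4}\}\big\|^2+\zeta^2/T-o_P(1)=\beta^2+\zeta^2/T-o_P(1),
\]
which is again a contradiction.
\end{proof}

\begin{Remark}
Condition \eqref{pcond} holds for the sequence used in the consistency theorem of \cite{DGR}, and for every fixed $\hat p$. The hypothesis of (ii) holds in Merton's model with lognormal jumps.
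\end{Remark}

\section{Bias of the maximal estimators}\label{s3}
\subsection{Further hypotheses}
From now on
\begin{equation}\label{model}
Y_t=Y_0+\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dW_s+L_t+J_t .
\end{equation}
Let $\nu$ be a measure on $[-1,1]\setminus\{0\}$, possibly zero, with $\int x^2\nu(dx)<\infty$, and put
\[
h(u)=\int(x^2\wedge u^2)\,\nu(dx).
\]
\begin{itemize}
\item[(A2)] $\mu$ is progressively measurable and locally bounded, $\sigma$ is adapted and c\`adl\`ag with $\inf_{t\le T}\sigma_t>0$, and $J$ is an adapted c\`adl\`ag step process with finitely many jumps. $L$ is a purely discontinuous local martingale with jumps bounded by one, whose jump measure has compensator $F_t(dx)dt$. Moreover, one of the following holds:
\begin{itemize}
\item[(a)] $F_t=\nu$, so that $L$ is a L\'evy process;
\item[(b)] for a locally bounded process $\kappa$, we have $\int|x|F_t(dx)\le\kappa_t$ and $\int(x^2\wedge u^2)F_t(dx)\le\kappa_th(u)$ for all $u>0$.
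\end{itemize}
\item[(A3)] $\liminf z^2/\ln N>0$, $z^2/k\to0$ and $h(\gamma)=o(\sqrt\Delta)$.
\item[(A4)] The paths of $\sigma$ have finite $q$-variation for some $q<\infty$, and $k/(\ln N)^3\to\infty$.
\end{itemize}
The volatility may depend on $W$ and on the jumps. The path condition in (A4) holds for regime switching, for every semimartingale, and for H\"older paths of any exponent. The models of \cite{DGR} have $\nu=0$. Those of \cite{BFH} with index $\alpha<1$ satisfy (b) with $h(u)\asymp u^{2-\alpha}$.

We decompose the error as
\begin{equation}\label{dec}
\hat V-\beta^2=N^{-1/2}U_N-R_N,\qquad U_N=\sqrt N(\|g\|^2-\beta^2),\qquad R_N=\|g\|^2-\hat V .
\end{equation}
Since $\int_0^T\sigma_t^4dt<\infty$, the central limit theorem for realized variance \cite[Theorem 5.4.2]{JP} says that $U_N$ converges stably in law to $U=(\frac2T\int_0^T\sigma_t^4dt)^{1/2}Z$, with $Z$ independent of the model.

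\begin{Definition}
The estimator $\hat V$ is \emph{efficient on an event $A$} if, in restriction to $A$, $\sqrt N(\hat V-\beta^2)$ converges stably in law to $U$. It is \emph{efficient} if this holds on the whole space.
\end{Definition}

By the usual localization \cite[Section 4.4.1]{JP}, we assume in the proofs that $|\mu|,\kappa,\sigma,1/\sigma\le K$ for a constant $K\ge1$. The letters $c,C$ denote positive constants which may change from line to line, and $E_{i-1}$ is the conditional expectation at time $t_{i-1}$. A continuous local martingale $M$ with $M_0=0$ satisfies the exponential inequality
\begin{equation}\label{exp}
P(|M_t|\ge a,\ \langle M\rangle_t\le b)\le2e^{-a^2/(2b)}.
\end{equation}
In particular, with $Z_i=(W_{t_i}-W_{t_{i-1}})/\sqrt\Delta$, w.h.p.
\begin{equation}\label{max}
\max_i|Z_i|\le2\sqrt{\ln N},\qquad\max_i|g_i|\le2K\sqrt{\Delta\ln N}.
\end{equation}

\subsection{Separation of the jumps}
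In this subsection we assume only (A2), $z\to\infty$ and $\gamma\to0$. Write $h=h(\gamma)$ and $\omega=\sqrt\Delta+h$, both of which tend to zero. As is customary (see \cite{JP}), we split the jumps near the threshold. Fix $\theta\in(0,1]$ and let $v=\theta\gamma$. We shall take $\theta=1$ except in Theorem \ref{jumps}.

Let $n_i$ be the number of jumps of $L$ of modulus above $v$ in the $i$-th cell, and $m_i$ the compensated sum of its other jumps there. Put
\begin{gather*}
d_i=\int_{t_{i-1}}^{t_i}\Big(\mu_t-\int_{|x|>v}xF_t(dx)\Big)dt,\qquad\xi_i=\frac{m_i^2}{\gamma^2}+n_i,\\
\tilde x_i=e^{g_i+m_i+d_i}-1-\bar r,\qquad w_i=\tilde x_i-g_i-m_i .
\end{gather*}
Let $\cJ_0$ be the set of cells in which $J$ jumps, and $\cJ=\cJ_0\cup\{i:n_i\ge1\}$. Then $|\cJ_0|=O_P(1)$, and $x_i=\tilde x_i$ for $i\notin\cJ$. The next lemma is a substitute for independence between the two sources of noise.

\begin{Lemma}\label{joint}
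For $a\ge0$ we have $E_{i-1}[\xi_i\one\{|g_i|\ge a\}]\le Chz^{-2}e^{-a^2/(2K^2\Delta)}$. Consequently
\begin{equation}\label{mom}
E\sum_i\gamma^2\xi_i\le Ch,\qquad E\sum_i\xi_ig_i^2\le Ch/z^2 .
\end{equation}
\end{Lemma}
\begin{proof}
Let $g(t)$ and $\xi(t)$ be the running versions of $g_i$ and $\xi_i$ on the cell. Then $\xi(t)$ is the sum of a square integrable purely discontinuous martingale and an increasing process bounded by $K\Delta h(v)/v^2\le Ch/z^2$. The process $\Gamma_t=\exp(\lambda g(t)-\lambda^2\langle g\rangle_t/2)$ is a continuous square integrable martingale, so it is orthogonal to the first summand. Hence $E_{i-1}[\Gamma_{t_i}\xi_i]\le Ch/z^2$. For $\lambda=\pm a/(K^2\Delta)$ we have $\Gamma_{t_i}\ge e^{a^2/(2K^2\Delta)}$ on $\{\pm g_i\ge a\}$. This proves the first claim. For \eqref{mom}, take $a=0$, and integrate against $2a\,da$, respectively.
\end{proof}

\begin{Lemma}\label{square}
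We have $\sum m_i^2=O_P(h)$, $E\sum m_i^4\le C\gamma^2h$, $\sum w_i^2=o_P(\omega)$ and
\[
\sum\tilde x_i^2=\sum g_i^2+\sum m_i^2+o_P(\omega).
\]
If $h=o(\sqrt\Delta)$, then w.h.p.
\begin{equation}\label{close}
|\tilde x_i-g_i|\le2|m_i|+C\Delta^{3/4}\quad\text{for all }i .
\end{equation}
\end{Lemma}
\begin{proof}
The first bound follows from \eqref{mom}. The Burkholder--Davis--Gundy inequality gives $Em_i^4\le C(\Delta\gamma^2h+\Delta^2h^2)$, and hence the second. Since $F_t(|x|>v)\le Ch/\gamma^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{d}
|d_i|\le C\big(\Delta+\sqrt{\Delta h}/z\big)=o(\sqrt\Delta),\qquad\sum d_i^2=o(\omega).
\end{equation}
Put $l_i=m_i+d_i$. Then $\sum l_i^2=O_P(\omega)$, $\sum g_i^4=O_P(\Delta)$ and $\max_i(|g_i|+|l_i|)\to0$. By Taylor's formula, w.h.p.,
\[
w_i=d_i-\bar r+\tfrac12g_i^2+\varrho_i,\qquad|\varrho_i|\le C(|g_i|^3+|g_il_i|+l_i^2).
\]
This yields \eqref{close} and $\sum w_i^2=o_P(\omega)$, and therefore $\sum m_iw_i=o_P(\omega)$. By orthogonality $\sum g_im_i$ is a martingale sum. Its variance is at most $C\Delta h=o(\Delta)$ by \eqref{mom}.

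It remains to show that $\sum g_iw_i=o_P(\omega)$. We have $\bar r\sum g_i=O_P(\Delta)$ and
\[
\sum|g_i\varrho_i|=O_P\big(\Delta+\sqrt{\Delta\omega}+\omega\max_i|g_i|\big)=o_P(\omega).
\]
Let $g_i'=\sigma_{t_{i-1}}\sqrt\Delta Z_i$. The martingale sum $\sum g_i'^3$ is $O_P(\Delta)$, and $\sum(g_i-g_i')^2\to0$ because $\sigma$ is c\`adl\`ag. The Cauchy--Schwarz inequality now gives $\sum g_i^3=o_P(\sqrt\Delta)$.

Lastly set $d_0=0$. By \eqref{d} the martingale sum $\sum g_id_{i-1}$ is $o_P(\sqrt\Delta)$. The integrand defining $d_i$ converges pathwise in $L^2[0,T]$ in case (b), and differs from $\mu$ by a constant in case (a). Continuity of translations in $L^2$, and \eqref{d} for $i=1$, give $\sum(d_i-d_{i-1})^2=o(\Delta)$ almost surely. Hence $\sum g_i(d_i-d_{i-1})=o_P(\sqrt\Delta)$ as well.
\end{proof}

\subsection{Two uniform estimates}
Let $\beta_B^2$ be the time average of $\sigma^2$ over the cells in $B$.

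\begin{Lemma}\label{unif}
Under (A2) and (A3), $\max_i|\hat\beta_{B_i}-\beta_{B_i}|=O_P(\delta_N)$, where $\delta_N=z/\sqrt k+N^{-c}$.
\end{Lemma}
\begin{proof}
Let $B$ range over the windows, of which there are at most $N$. By Lemma \ref{joint}, $E_{i-1}\xi_i\le CN^{-1/2}z^{-2}$. Take $\lambda=\frac14\ln N$ and use $e^{\lambda y}\le1+e^\lambda y$ on $[0,1]$ to get
\[
E\exp\Big(\lambda\sum_{i\in B}\xi_i\wedge1\Big)\le\exp\big(C|B|N^{-1/4}z^{-2}\big).
\]
So w.h.p. $\sum_{i\in B}\xi_i\wedge1\le8+C|B|N^{-1/4}z^{-2}$ for all $B$. By \eqref{close},
\[
\epsilon_B^2:=\big\||x-g|\wedge\gamma\big\|_B^2\le C\big((1+|\cJ_0|)z^2/k+N^{-1/4}\big),
\]
and hence $\max_B\epsilon_B=O_P(\delta_N)$.

Let $\zeta_i$ be either $(g_i^2-\int_{t_{i-1}}^{t_i}\sigma_t^2dt)/\Delta$ or $g_i^2\one\{|g_i|>\gamma/(4K)\}/\Delta$. By \eqref{exp}, $\zeta_i$ has uniformly exponential conditional tails and $|E_{i-1}\zeta_i|\le CN^{-c}$. Thus $E_{i-1}e^{\lambda(\zeta_i-E_{i-1}\zeta_i)}\le e^{C\lambda^2}$ for $|\lambda|\le c$. Taking $\lambda=\pm\sqrt{\ln N/|B|}$ shows that w.h.p.
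\[
\Big|\sum_{i\in B}(\zeta_i-E_{i-1}\zeta_i)\Big|\le C\sqrt{|B|\ln N}\quad\text{for all }B .
\]
Therefore $\|g\|_B$ and $\|g\one\{|g|\le\gamma/(4K)\}\|_B$ both equal $\beta_B+O_P(\delta_N)$, uniformly in $B$.

Lemma \ref{det}(ii) now gives $f_B(1/(2K))\ge\beta_B-O_P(\delta_N)$, which exceeds $1/(2K)$ for all $B$ w.h.p. So $\hat\beta_B\ge\beta_B-O_P(\delta_N)$ by Lemma \ref{det}(i). The upper bound follows from $\hat\beta_B=f_B(\hat\beta_B)\le\|g\|_B+(1+\hat\beta_B)\epsilon_B$.
\end{proof}

Define the decreasing function
\begin{equation}\label{psi}
\psi(a)=E[Z^2\one\{|Z|>a\}],\qquad\text{so that}\qquad\psi(a)\sim\sqrt{2/\pi}\;a\,e^{-a^2/2}\quad(a\to\infty).
\end{equation}
The uniformity in the next lemma will allow us to use thresholds that depend on the whole path.

\begin{Lemma}\label{gauss}
W.h.p., for all integer intervals $I\subset\{1,\dots,N\}$ and all $a\ge0$,
\[
\Big|\sum_{i\in I}Z_i^2\one\{|Z_i|>a\}-|I|\psi(a)\Big|\le\frac{|I|\psi(a)}{\ln N}+(\ln N)^4 .
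\]
\end{Lemma}
\begin{proof}
Let $Q(a)=P(|Z|>a)$ and $M_I(a)=\sum_{i\in I}\one\{|Z_i|>a\}$. By Bernstein's inequality, the bound
\[
\big|M_I(a)-|I|Q(a)\big|\le|I|Q(a)/\ln N+C(\ln N)^2
\]
fails with probability at most $2N^{-4}$ for given $I$ and $a$. So w.h.p. it holds for all $I$ and all $a$ for which $NQ(a)$ is an integer. By monotonicity it then holds for all $a$, with a larger $C$. Insert it in
\[
\sum_{i\in I}Z_i^2\one\{|Z_i|>a\}=a^2M_I(a)+\int_a^\infty2sM_I(s)\,ds
\]
for arguments up to $a^*=2\sqrt{\ln N}$. Beyond $a^*$, use \eqref{max} and $N\psi(a^*)\to0$.
\end{proof}

\subsection{The bias formula}
Set
\[
D_N(a)=\frac1T\sum_{i=1}^N\int_{t_{i-1}}^{t_i}\sigma_t^2\,\psi\Big(\frac{a\beta_{B_i}}{\sigma_t}\Big)dt .
\]

\begin{Theorem}\label{bias}
Assume (A2) and (A3), and let $R_N$ be as in \eqref{dec}.
\begin{itemize}
\item[(i)] For every $\eps\in(0,1)$,
\[
D_N((1+\eps)z)-o_P(\sqrt\Delta)\le R_N\le D_N((1-\eps)z)+o_P(\sqrt\Delta).
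\]
\item[(ii)] If (A4) also holds, then
\[
\hat V-\beta^2=N^{-1/2}U_N-(1+o_P(1))D_N(z)+o_P(N^{-1/2}),
\]
and $\hat V$ is efficient on an event $A$ if and only if $\sqrt ND_N(z)\to0$ on $A$.
\end{itemize}
\end{Theorem}
\begin{proof}
\emph{Step 1: removal of the jumps.} Let $\cH=\{i:|x_i|>\gamma\hat\beta_{B_i}\}$ and $G=\cH\cup\cJ$. By Lemma \ref{unif}, w.h.p. all thresholds lie in $[\gamma/(2K),2K\gamma]$. We have
\[
T\hat V=\sum_i\tilde x_i^2-\sum_{i\in G}\tilde x_i^2+\sum_{i\in\cJ\setminus\cH}x_i^2 .
\]
If $\nu\ne0$, then $\gamma^2=O(h)$ and the last sum is $O_P(h)$ by \eqref{mom}. If $\nu=0$, it is empty w.h.p., because $\gamma\to0$. Lemma \ref{square} shows that $\sum(\tilde x_i^2-g_i^2)$ and $\sum(\tilde x_i-g_i)^2$ are $o_P(\sqrt\Delta)$. On $G$, use $|\tilde x^2-g^2|\le\epsilon g^2+(1+1/\epsilon)(\tilde x-g)^2$ with $\epsilon\to0$ slowly. This gives
\[
TR_N=(1+o_P(1))\sum_{i\in G}g_i^2+o_P(\sqrt\Delta).
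\]
By \eqref{close}, an index $i\in G\setminus\cJ_0$ with $|g_i|\le\gamma/(4K)$ has $\xi_i\ge c$. Such indices contribute $o_P(\sqrt\Delta)$ by \eqref{mom}, and so does $\cJ_0$ by \eqref{max}. Hence
\begin{equation}\label{lam}
TR_N=(1+o_P(1))\Lambda_N+o_P(\sqrt\Delta),\qquad\Lambda_N=\sum_{i\in G}g_i^2\one\{|g_i|>\gamma/(4K)\}.
\end{equation}
If $z^2/\ln N\to\infty$, then $\Lambda_N=0$ w.h.p. and $D_N(az)=o(\sqrt\Delta)$ for every $a>0$, so both expansions hold. Passing to subsequences, we may assume $z^2\asymp\ln N$.

\emph{Step 2: freezing the volatility.} Choose a nonrandom $\eta=\eta_N\to0$ with $\eta\ge(\ln N)^{-2}$ and $\eta/\delta_N\to\infty$, having the following property. W.h.p., $[0,T)$ splits into at most $(\ln N)^C$ intervals $[s,s')$ on each of which $\sigma$ oscillates by at most $\eta$. Since $\sigma$ is c\`adl\`ag, any sufficiently slow sequence will do. Under (A4) the number of intervals needed is $O_P(\eta^{-q})$, and $\delta_N\ln N\to0$. In that case we can, and do, also require $\eta z^2\to0$.

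Call a cell \emph{broken} if it contains an endpoint of one of these intervals. The unbroken cells split into at most $(\ln N)^C$ runs $I$ of consecutive indices, on each of which both $\sigma_t$ and $\beta_{B_i}$ oscillate by at most $\eta$. Indeed, on a stretch of indices farther than $2k$ from every broken cell, all windows lie in one interval $[s,s')$, so $\beta_{B_i}$ stays between the extremes of $\sigma$ there. Within distance $2k$ of a broken cell, the window endpoints move by $O(k)$ in total. As $|\beta_B-\beta_{B'}|\le C|B\triangle B'|/k$, the total variation of $\beta_{B_i}$ is bounded there, and $O(1/\eta)$ further cuts suffice.

On each run pick a value $s_I$ of $\sigma_t$ and a value $b_I$ of $\beta_{B_i}$, and put $a_I=zb_I/s_I$. Apply \eqref{exp} to $\int(\sigma_t-\sigma_{t_{i-1}})dW_t$ on every cell, with $a=2\eta\sqrt{\Delta\ln N}$ and $b=\eta^2\Delta$. Together with \eqref{max} and Lemma \ref{unif}, this shows that w.h.p., for all runs and all $i\in I$,
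\begin{equation}\label{freeze}
|g_i-s_I\sqrt\Delta Z_i|\le C\eta\gamma,\qquad|\hat\beta_{B_i}-b_I|\le2\eta .
\end{equation}

\emph{Step 3: exceptional cells.} Let $\cE$ consist of $\cJ_0$, the broken cells, and the cells with $\xi_i>(\ln N)^{-4}$. Then $\cJ\subset\cE$. By \eqref{max}, w.h.p.,
\begin{equation}\label{exc}
\sum_{i\in\cE}g_i^2\one\Big\{|g_i|>\frac\gamma{4K}\Big\}\le\Delta(\ln N)^C\Big(1+\sum_i\xi_i\one\Big\{|g_i|>\frac\gamma{4K}\Big\}\Big)=o_P(\sqrt\Delta),
\end{equation}
because the last sum has mean at most $CN^{1/2-c}$ by Lemma \ref{joint}.

\emph{Step 4: evaluation.} For $i\in I\setminus\cE$, \eqref{close} gives $|x_i-g_i|\le C\eta\gamma$. So by \eqref{freeze},
\[
|Z_i|>(1+C\eta)a_I\ \Longrightarrow\ i\in G\ \Longrightarrow\ |Z_i|>(1-C\eta)a_I .
\]
Moreover, every $i\in I$ with $|Z_i|>(1-C\eta)a_I$ has $|g_i|>\gamma/(4K)$ and $g_i^2=(1+O(\eta))\Delta s_I^2Z_i^2$. By \eqref{exc}, up to a factor $1+O(\eta)$ and an error $o_P(\sqrt\Delta)$, $\Lambda_N$ lies between the two sums
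\[
\Delta\sum_Is_I^2\sum_{i\in I}Z_i^2\one\{|Z_i|>(1\pm C\eta)a_I\}.
\]
Apply Lemma \ref{gauss} to each run. Its additive errors, and the contribution of the broken cells to $D_N$, total at most $\Delta(\ln N)^C$. Since $\psi$ is decreasing, \eqref{lam} yields
\[
(1-o_P(1))D_N((1+C\eta)z)-o_P(\sqrt\Delta)\le R_N\le(1+o_P(1))D_N((1-C\eta)z)+o_P(\sqrt\Delta).
\]
By \eqref{psi} this implies (i). If $\eta z^2\to0$, then $D_N((1\pm C\eta)z)/D_N(z)\to1$, which gives the expansion in (ii).

\emph{Step 5: efficiency.} Sufficiency in (ii) is now clear. For necessity, work under $P(\cdot\,|A)$ and put $X_N=\sqrt N\max(R_N,0)$. By (i), efficiency implies that $U_N$ and $U_N-X_N$ have the same limit law. So the nonnegative variable $\arctan U_N-\arctan(U_N-X_N)$ has mean tending to zero. As $U_N$ is tight, $X_N\to0$. Hence $\sqrt ND_N(z)\to0$.
\end{proof}

\section{Boundaries of efficiency}\label{s4}
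\subsection{A single threshold}
Let $\rho=\sup_{t<T}\sigma_t^2/\beta^2$. For a fixed $\hat p$, the normal tail estimate gives
\begin{equation}\label{fixed}
z^2=2\ln N-\ln\ln N+O(1).
\end{equation}

\begin{Theorem}\label{global}
Assume (A2) and (A3) with $k=N$.
\begin{itemize}
\item[(i)] Let $z^2/\ln N\to\ell\in(0,\infty]$. Then $\bmax^2$ is efficient on $\{\rho<\ell\}$. On $\{\rho>\ell\}$, w.h.p.,
\[
\beta^2-\bmax^2=N^{-\ell/(2\rho)+o_P(1)} .
\]
\item[(ii)] Let $\sigma$ be piecewise constant with finitely many switches. Then $\bmax^2$ is efficient on $A$ if and only if
\[
z^2/\rho-\ln N-\ln\ln N\to\infty\quad\text{on }A .
\]
For a fixed $\hat p$ this means that $\rho<2$ almost surely on $A$.
\end{itemize}
\end{Theorem}
\begin{proof}
Here $D_N(a)=\frac1T\int_0^T\sigma_t^2\psi(a\beta/\sigma_t)dt$. By right continuity, $\sigma$ spends positive time in every neighbourhood of its supremum over $[0,T)$. So \eqref{psi} gives $\ln D_N(a)\sim-a^2/(2\rho)$ pathwise as $a\to\infty$. Part (i) follows from \eqref{dec} and Theorem \ref{bias}(i) on letting $\eps\downarrow0$.

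In (ii), (A4) holds. If $\tau$ is the fraction of time spent at the highest level, then $D_N(z)\sim\tau\rho\beta^2\psi(z/\sqrt\rho)$. With $y=z^2/\rho$, the criterion of Theorem \ref{bias}(ii) reads $y-\ln y-\ln N\to\infty$. This is equivalent to $y-\ln N-\ln\ln N\to\infty$. The last claim follows from \eqref{fixed}.
\end{proof}

\begin{Remark}
The model fitted to the NIFTY 100 index in \cite{DGR} has volatilities $11.2\%$ and $6.2\%$, with long run proportions $0.15$ and $0.85$. A path with these proportions has $\rho\approx2.44$. With $\hat p$ fixed, the error of $\bmax^2$ on such a path decays roughly like $N^{-0.41}$.
\end{Remark}

\subsection{Local thresholds}
\begin{Theorem}\label{local}
Assume (A2) and (A3) with $k\le\sqrt N$. Then $\hat V$ is efficient if $\liminf z^2/\ln N>1$, and in particular for every fixed $\hat p$. If (A4) also holds, then $\hat V$ is efficient if and only if
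\[
z^2-\ln N-\ln\ln N\to\infty .
\]
\end{Theorem}
\begin{proof}
As in the proof of Theorem \ref{bias} we may assume $z^2\asymp\ln N$, and we take $\eta$ from Step 2 there. Fix $a>0$. The indices within $2k$ of a broken cell contribute at most $(\ln N)^CkN^{-1-c}=o(\sqrt\Delta)$ to $D_N(az)$. On the remaining cells $\beta_{B_i}/\sigma_t=1+O(\eta)$. Thus
\[
D_N((1-\eps)z)\le\beta^2\psi((1-2\eps)z)+o_P(\sqrt\Delta),
\]
and the first claim follows from Theorem \ref{bias}(i) with $\eps$ small. Under (A4) we have $\eta z^2\to0$, so $D_N(z)=(1+o_P(1))\beta^2\psi(z)+o_P(\sqrt\Delta)$. Conclude as in Theorem \ref{global}(ii), with $y=z^2$.
\end{proof}

\subsection{Activity of the jumps}
We finally show that the last condition in (A3) cannot be relaxed.

\begin{Theorem}\label{jumps}
Assume (A2) with case (a). Let $\gamma$ be regularly varying in $N$ with index $-\varpi$, where $\frac14<\varpi\le\frac12$. Suppose that $z^2/\ln N\to\ell\in(0,\infty]$ and $P(\rho<\ell)>0$. Then $\bmax^2$ is efficient on $\{\rho<\ell\}$ if and only if $h(\gamma)=o(\sqrt\Delta)$.
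\end{Theorem}
\begin{proof}
Sufficiency is contained in Theorem \ref{global}. Assume efficiency. There are constants $0<b_1<b_0$ and $s_0$, with $s_0^2<\ell b_1^2$, such that $A=\{\sup_{t<T}\sigma_t\le s_0,\ \beta>b_0\}$ has positive probability. Shrink $A$, keeping its probability positive, so that localization changes nothing on it. Put
\[
\delta=\frac{b_0-b_1}2,\qquad\theta=\min\Big(1,\frac{\delta^2}{2b_0}\Big),\qquad v=\theta\gamma,\qquad s_N=\int_{|x|\le v}x^2\nu(dx)\le h .
\]
By Theorem \ref{cons}, w.h.p. on $A$ we have $\bmax>b_0$, and therefore
\begin{equation}\label{low}
T\bmax^2\ge\sum_i\tilde x_i^2-\sum_{i\in\cJ}\tilde x_i^2-\sum_i\tilde x_i^2\one\{|\tilde x_i|>b_0\gamma\}.
\end{equation}

The $m_i$ are i.i.d. and independent of the $n_i$, with $Em_i^2=\Delta s_N$ and $Em_i^4\le\Delta v^2s_N+3\Delta^2s_N^2$. Since $\varpi>\frac14$, we have $E\sum m_i^4\le C\gamma^2h=o(\omega^2)$. Hence $\max m_i^2=o_P(\omega)$. Chebyshev's inequality, and the bound $m^2\one\{|m|>\delta\gamma\}\le m^4/(\delta\gamma)^2$ for the mean, give
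\[
\sum m_i^2=Ts_N+o_P(\omega),\qquad\sum m_i^2\one\{|m_i|>\delta\gamma\}\le\frac{\theta^2}{\delta^2}Ts_N+o_P(\omega).
\]
By \eqref{mom} and independence, $E\sum n_i(g_i^2+m_i^2)=o(\omega)$. Together with \eqref{max} and Lemma \ref{square}, this shows that the second sum in \eqref{low} is $o_P(\omega)$.

For the third sum, $\tilde x=g+m+w$ and $b_0=b_1+2\delta$ give
\[
\tilde x^2\one\{|\tilde x|>b_0\gamma\}\le\frac{b_0^2}{b_1^2}\,g^2\one\{|g|>b_1\gamma\}+\frac{b_0^2}{\delta^2}\big(m^2\one\{|m|>\delta\gamma\}+w^2\big).
\]
By \eqref{exp}, $P(A\cap\{|g_i|>b_1\gamma\})\le2N^{-1/2-c}$ for large $N$. In view of \eqref{max}, the terms in $g$ sum to $o_P(\sqrt\Delta)$ on $A$. So the third sum is at most $Ts_N/4+o_P(\omega)$. Now \eqref{low} and Lemma \ref{square} give
\[
-R_N\ge\tfrac34s_N-o_P(\omega)\quad\text{on }A .
\]
If $s_N\ge\eps\omega$ along a subsequence, then $\sqrt N(\bmax^2-\beta^2)\ge U_N+\eps\sqrt T/2$ w.h.p. on $A$, contradicting efficiency. Thus $s_N=o(\omega)$.

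Write $v=v_N$ and $H_N=\sqrt Nh(v_N)$. Since $h(au)\le a^2h(u)$ for $a\ge1$, we have shown $\sqrt Ns_N=o(1+H_N)$. For $u\le v_N$ we have $h(u)\le s_N+(u/v_N)^2h(v_N)$. Taking $u=v_{2N}$ gives
\[
H_{2N}\le\big(2^{1/2-2\varpi}+o(1)\big)H_N+o(1).
\]
As $2^{1/2-2\varpi}<1$, it follows that $H_{2^j}\to0$. Regular variation gives $\gamma\le Cv_{2^j}$ for $2^j\le N<2^{j+1}$. Hence $\sqrt Nh(\gamma)\to0$.
\end{proof}

\begin{Remark}
Let $\bar\nu(u)=\nu(|x|>u)$, so that $u^2\bar\nu(u)\le h(u)=2\int_0^uy\bar\nu(y)dy$. For a fixed $\hat p$, the condition of Theorem \ref{jumps} is therefore
\[
u\sqrt{\ln(1/u)}\;\bar\nu(u)\to0\qquad(u\downarrow0).
\]
For the vanishing $\hat p$ of \cite{DGR} we have $\ell=\infty$, and $\bmax^2$ is efficient if and only if $u\ln(1/u)\bar\nu(u)\to0$. Both conditions hold if $\bar\nu(u)\sim1/(u\ln(1/u)\ln\ln(1/u))$, although the variation is then infinite. Both fail for the measure with mass $j^{-2}e^{j^4}$ at $e^{-j^4}$, $j\ge1$, although the variation is then finite.
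\end{Remark}

\section{Conclusion}\label{s5}
The maximal estimator is consistent under \eqref{pcond} whatever the jumps, so $\hat p$ need not tend to zero. Its efficiency is limited by two effects. Discarded Brownian increments cause the negative bias $-D_N(z)$, and retained small jumps cause a positive bias governed by $h(\gamma)$. For a fixed $\hat p$, the first effect dominates the sampling error once the peak variance exceeds twice the average, and local windows make it negligible.

Each of the two efficiency conditions has been proved necessary when the other effect is negligible. As the signs are opposite, we do not exclude a cancellation for specially matched models and thresholds. The results on bias and efficiency assume that $z^2$ is at least of order $\ln N$. All results are asymptotic and concern the largest fixed point, whereas \cite{BFH} also treats iterations from other starting values.

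\end{document}
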